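# An Exponential Sample Complexity Gap Between Equivariant and Distance-Only Graph Neural Networks on Random Polymers

Claude

*Autonomous unpublished manuscript*

**Abstract**

$E(n)$-equivariant graph neural networks (EGNNs) differ from message passing on edge lengths in one step, the coordinate update. Existing generalization bounds do not say whether this step saves data. We prove that the saving can be exponential on a task that both models can represent. The input is a random polymer with $N$ bonds in $\mathbb R^3$, given as a graph of maximum degree six whose edge lengths determine the geometry almost surely. The label is a property of five consecutive atoms. Under spectrally regularized risk minimization, a two-layer EGNN of constant width reaches any fixed accuracy from $O(\log N)$ samples. Without the coordinate update, the same rule needs $2^{\Omega(N/L)}/N^2$ samples for ReLU networks with $L$ weight matrices, at every width and regularization strength. If distances are read through an unknown invertible map exponentially close to the identity, the minimax sample complexity over all distance-only algorithms is $2^{N\pm O(\log N)}$. The cause is a sharp threshold: functions of the edge lengths pass from chance level to almost perfect prediction at Lipschitz constant $2^{N\pm O(\log N)}$.

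## 1. Introduction

There are two common ways to make a graph neural network respect Euclidean symmetry. The first replaces coordinates by edge lengths and applies ordinary message passing, as in SchNet (Schütt et al., 2017). We call such networks *distance-only*. The second keeps geometric quantities inside the network and transforms them equivariantly. EGNNs (Satorras et al., 2021) are the simplest example: they are distance-only networks with one extra equation, which moves the nodes. Both designs give invariant predictions. Yet equivariant hidden features have been observed to need much less training data (Batzner et al., 2022).

Expressivity accounts for this only in part. Distance-only networks miss information when edge lengths do not determine the geometry (Joshi et al., 2023). On generically globally rigid graphs, however, a single distance-only layer identifies almost every input (Sverdlov & Dym, 2025). Li et al. (2025) suggest that the bottleneck of invariant models may instead be generalization.

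Karczewski, Souza and Garg (2024) gave the first generalization bound for EGNNs and derived a spectral regularizer from it. They compared their bound with one for networks without the coordinate update, and left the impact of equivariance for future work. A comparison of capacity bounds cannot reveal a benefit, because distance-only networks form a subclass of EGNNs of the same size. What is needed is a lower bound for the distance-only model, on a task that it can express.

We prove such lower bounds for a freely jointed chain, a standard model of a polymer (Flory, 1969). The graph joins atoms at most three bonds apart, and also joins the two ends. The task is to decide whether two consecutive torsions at a given site have the same handedness. An EGNN finds out by moving one atom and measuring one distance again. A distance-only model receives the same information, but it is stored in the first $N$ binary digits of the end-to-end distance. We show that almost none of it can be used until almost all of these digits have been read.

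Our contributions, all for this task, are: $i)$ regularized EGNNs learn it from $O(\log N)$ samples; $ii)$ distance-only prediction has a sharp threshold at Lipschitz constant $2^{N\pm O(\log N)}$; $iii)$ regularized distance-only ReLU networks of bounded depth need exponentially many samples, although they can approximate the target arbitrarily well; $iv)$ when the featurization of distances is known only up to an exponentially small error, the best distance-only algorithm of any kind needs $2^{N\pm O(\log N)}$ samples.

## 2. Related Work

**Generalization of geometric GNNs.** Garg et al. (2020) bounded the Rademacher complexity of message passing, and Karczewski et al. (2024) treated EGNNs. Both give upper bounds. Gains from symmetry have been proved by Elesedy & Zaidi (2021), Mei et al. (2021) and Tahmasebi & Jegelka (2023). Those works compare models that have a symmetry with models that lack it. Our two models have the same symmetry group. To our knowledge, no sample complexity separation between them was known in a setting where both can represent the target.

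**Expressivity of geometric GNNs.** On complete graphs, distance-only networks fail on special point clouds (Pozdnyakov & Ceriotti, 2022) and succeed on almost all others (Hordan et al., 2024; Li et al., 2025). Scalar and vector channels together separate all point clouds in $\mathbb R^3$ (Dym et al., 2026). The closest work is Sverdlov & Dym (2025). They show that generic completeness is governed by connectivity for equivariant networks and by global rigidity for distance-only networks. Our graphs meet both conditions.

**Distance geometry.** Recovering points from distances is NP-hard (Saxe, 1979), and Aspnes et al. (2006) discuss hardness for globally rigid graphs. Chains with three-hop distances are the subject of discretizable molecular distance geometry (Lavor et al., 2012). Their partial reflections, and the almost sure uniqueness given an end-to-end edge, are known (Liberti et al., 2014). We prove a quantitative form of that uniqueness. Our lower bounds are average-case and use no complexity assumption.

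**Techniques.** Our collision argument follows the analysis of random subset sums by Impagliazzo & Naor (1996). The threshold is an all-or-nothing phenomenon of the kind studied by Niles-Weed & Zadik (2021). We count linear pieces as in Telgarsky (2016).

## 3. Background

This section fixes the models and the learning rule. Appendix A lists the notation.

### 3.1. EGNNs and distance-only networks

A geometric graph has attributes $c_v$, coordinates $z_v\in\mathbb R^3$ and neighborhoods $\mathcal J(v)$. We will not need edge attributes. Starting from $h_v^{(0)}=c_v$ and $z_v^{(0)}=z_v$, layer $\ell=0,\dots,L_{\rm egnn}-1$ of an $\varepsilon$-normalized EGNN computes

$$\mu^{(\ell)}_{u\to v}=\phi^\ell_\mu\Big(h^{(\ell)}_u,\,h^{(\ell)}_v,\,\tau\big(\|z^{(\ell)}_u-z^{(\ell)}_v\|\big)\Big),\tag{1}$$

$$z_v^{(\ell+1)}=z_v^{(\ell)}+\frac1{|\mathcal J(v)|}\sum_{u\in\mathcal J(v)}\frac{z^{(\ell)}_v-z^{(\ell)}_u}{\|z^{(\ell)}_v-z^{(\ell)}_u\|+\varepsilon}\,\phi^\ell_z\big(\mu^{(\ell)}_{u\to v}\big),\tag{2}$$

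$$h_v^{(\ell+1)}=\phi_h^\ell\Big(h_v^{(\ell)},\sum_{u\in\mathcal J(v)}\mu^{(\ell)}_{u\to v}\Big).\tag{3}$$

The prediction $g(G)$ is $\phi_{\rm out}$ applied to the mean of the final embeddings. A **distance-only network** omits Equation (2), so its coordinates never change.

Each $\phi$ is a multilayer perceptron (MLP): at least two affine maps, separated by a $K_\psi$-Lipschitz activation $\psi$ with $K_\psi\ge1$. A bias is treated as an extra column of its weight matrix. We write $L$ for the total number of weight matrices. Hidden layers, messages and embeddings have width $d$.

The map $\tau$ is the featurization of distances. **It is the identity unless stated otherwise.** We also consider the class $\mathcal T_N$ of maps $\tau:[0,\infty)\to[0,\infty)$ with

$$\tfrac12\le\frac{\tau(r)-\tau(r')}{r-r'}\le2\quad(r\ne r'),\qquad |\tau(r)-r|\le2^{1-N/2}.$$

These maps are injective, so they lose no information.

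### 3.2. Risk and spectral regularization

We use the loss $\mathcal L(\hat y,y)=\min\{(\hat y-y)^2,1\}$ and put $\mathrm{Risk}(g)=\mathbb E\,\mathcal L(g(G),y)$. For labels in $\{0,1\}$, this loss is at least the squared error of the prediction clipped to $[0,1]$. In lower bounds we may therefore assume predictions in $[0,1]$ and squared loss.

Let $\kappa(W)=\max\{1,\|W\|_2\}$. Given $m$ independent samples, the regularized rule of Karczewski et al. (2024), applied with this loss, minimizes

$$\frac1m\sum_{j=1}^m\mathcal L(g(G_j),y_j)+\lambda\,\mathrm{Reg}(g),\qquad \mathrm{Reg}(g)=\sum_W w_W\ln\kappa(W).\tag{4}$$

Here $w_W=1$ for matrices of $\phi_{\rm out}$, and $w_W=L_{\rm egnn}-\ell+1$ for matrices of layer $\ell$.

## 4. Main results

Let $N\ge30$ and $K=N-3$. Three assumptions specify the learning problem.

**Assumption 4.1** (Random chain). The atoms are $z_0,\dots,z_N$. The bonds $b_i=z_{i+1}-z_i$ are independent and uniform on the shell $\{b\in\mathbb R^3:1\le\|b\|\le2\}$.

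**Assumption 4.2** (Sparse graph). Atoms $u,v$ are joined by a *short edge* if $1\le|u-v|\le3$. A *closing edge* joins $0$ and $N$. We write $\mathbf x$ for the vector of short edge lengths and $R=\|z_N-z_0\|\le2N$.

**Assumption 4.3** (Local label). Put $T_i=\det(b_i,b_{i+1},b_{i+2})$, and put $s_i=\operatorname{sign}(T_iT_{i+1})$ for $0\le i<K$. The site $J$ is uniform on $\{0,\dots,K-1\}$ and independent of the chain. The node attributes are $c_v=v-J$ and the label is $y=(1+s_J)/2$.

Equivalently, $y=1$ when $z_J$ and $z_{J+4}$ lie on opposite sides of the plane through the three atoms between them. The label is $E(3)$-invariant, and the best constant prediction has risk $1/4$. A distance-only network is a function of $(\mathbf x,J,R)$.

The argument has three steps: (i) show that the $2^K$ chains with given short edges have well-spread values of $R$; (ii) deduce that a slightly rounded $R$ says almost nothing about the label; and (iii) show that the learners under study cannot use more than a rounded $R$.

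### 4.1. Lemmata

We first record what the short edges leave undetermined.

**Lemma 4.1** (Hidden signs). *Almost surely, $(\mathbf x,s)$ determines the chain up to isometry, so $R=R(\mathbf x,s)$. Given $\mathbf x$, the vector $s$ is uniform on $\{\pm1\}^K$. Given all bonds but one, $R$ has density at most $2N^2$. Finally, $\mathbb P(|T_i|\le a)\le2a$ for all $a>0$.*

The proof is in Appendix B. For a set $A$ of indices, let $R_A$ be the end-to-end distance after the signs in $A$ are reversed and $\mathbf x$ is kept. The next lemma is the geometric core of the paper.

**Lemma 4.2** (Anti-concentration). *For every nonempty $A$ we have $\mathbb P(R=R_A)=0$ and*

$$\mathbb P(|R-R_A|\le\delta)\le8N^4\delta\qquad\text{for all }\delta\ge4^{-N}.$$

In particular, the edge lengths determine the chain up to isometry almost surely. The reflections involved do not commute, and there may be order $N$ of them. The proof avoids analyzing their product in full by using the randomness of only three bonds (Appendix C). The linear dependence on $\delta$ is what makes our thresholds sharp.

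**Lemma 4.3** (Rounding hides the label). *Let $1\le k\le K$ be an integer, $\delta=2^{k-K}$ and $R_\delta=\delta\lfloor R/\delta\rfloor$. Let $\tilde R$ be any further observation such that $J$ is independent of the pair formed by the chain and $\tilde R$. Put $I_0=I(s;\tilde R\mid\mathbf x,R_\delta)$. Every function of $(\mathbf x,J,R_\delta,\tilde R)$ has risk at least*

$$\frac14-\frac{6\ln N+I_0}{k}.$$

We turn this into a bound for predictors that see $R$ exactly.

**Lemma 4.4** (Prediction requires oscillation). *Let $f(\mathbf x,J,r)\in[0,1]$ be measurable. Suppose that for every $\mathbf x$ and $J$, its total variation in $r\in[0,2N]$ is at most $2^{N-t}$, where $0<t\le N$. Then*

$$\mathrm{Risk}(f)\ge\frac14-\frac{15\ln N}{t}.$$

The dependence on $\mathbf x$ and $J$ is unrestricted. Both lemmas are proved in Appendix D. In the other direction, slightly more than $N$ digits are enough.

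**Lemma 4.5** (Stable recovery). *There are an absolute constant $C_0$ and a set $\mathcal G$ of chains, of probability at least $1-3/N$, with the following property. If the corresponding edge lengths of two chains in $\mathcal G$ all differ by at most $\delta_0=2^{-N}N^{-C_0}$, then the chains have the same $s$.*

The proof is in Appendix E.

### 4.2. Sample complexity bounds

With the coordinate update, the task is easy.

**Theorem 4.1** (EGNNs need logarithmically many samples). *Let $\psi$ be Lipschitz with $\sup|\psi-\mathrm{ReLU}|<\infty$, as for ReLU, SiLU and GELU. Let $\eta\in(0,1)$ and $\varepsilon>0$. There are positive constants $d,c,C,\rho_0$, depending only on $\eta,\varepsilon,\psi$, such that the following holds for all $N\ge C$ and $\tau\in\mathcal T_N$.*

*Consider EGNNs with two layers, two-layer MLPs and width $d$. If $\lambda=c/\ln N$ and $m\ge C\ln N$, then with probability at least $1-1/N$ every minimizer of (4) has risk at most $\eta$. This remains true if every input atom is displaced by at most $\rho_0$, by any noise mechanism shared by training and test data.*

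One coordinate update reveals the missing distance $\|z_{J+4}-z_J\|$. The required weights are polynomial in $N$, and a covering argument charges only for their logarithm (Appendix F).

Without the update, the task can still be represented, but only at exponential cost.

**Theorem 4.2** (Threshold for distance-only prediction).

*(a) The infimum of the risk over one-layer distance-only ReLU networks, with two-layer MLPs and unrestricted width, is zero.*

*(b) For a distance-only network $g$, let*

$$B=\log_2(2N)+\sum_W\log_2\big(5K_\psi\,\kappa(W)\big).$$

*For ReLU one may instead take $B=L\log_2(7Nd)$, whatever the weights. In either case, if $B<N$ then*

$$\mathrm{Risk}(g)\ge\frac14-\frac{15\ln N}{N-B}.$$

*The same bound holds with $B=\log_2(2N\Lambda)$ for every predictor that is $\Lambda$-Lipschitz in $R$, where $\Lambda\ge1$.*

*(c) Some predictor that is $2^NN^{C_0}$-Lipschitz in the edge lengths, for the maximum norm, has risk at most $3/N$.*

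Next we apply the learning rule of Theorem 4.1 with Equation (2) removed.

**Theorem 4.3** (Regularized distance-only networks need exponentially many samples). *With probability at least $1-1/N$ over a sample of size $m$, the following hold simultaneously for all distance-only ReLU architectures, all $\lambda>0$ and all minimizers $\hat g$ of (4).*

*(a) If $m\le2^{N/(2L)}/(7N^2)$, then $\mathrm{Risk}(\hat g)\ge\frac14-\frac{30\ln N}N$, whatever the width.*

*(b) If $N$ is sufficiently large, $L\le N/20$, $d\ge m$ and $m\le2^{N/4}$, then $\mathrm{Risk}(\hat g)\ge\frac14-\frac{150\ln N}N$.*

A narrow network cannot represent the target. A wide one can memorize the sample with a far smaller penalty than any accurate predictor would pay. Both theorems are proved in Appendix G.

Our last result places no restriction on architecture or computation. A *distance-only learner* is any randomized algorithm that receives $m$ samples $(\tau(\mathbf x),\tau(R),J,y)$ and predicts the label of a fresh input $(\tau(\mathbf x),\tau(R),J)$. Here $\tau$ acts entrywise. The learner knows Assumptions 4.1–4.3 and knows that $\tau\in\mathcal T_N$. Define

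$$\mathcal M(m)=\inf_{\text{learners}}\ \sup_{\tau\in\mathcal T_N}\ \mathbb E\,\mathrm{Risk}.$$

**Theorem 4.4** (Minimax sample complexity under an unknown featurization). *For $1\le m<2^N$,*

$$\mathcal M(m)\ge\frac14-\frac{25\ln N}{N-\log_2m}.$$

*There is an absolute constant $C$ such that $\mathcal M(m)\le C/N$ for $m\ge2^NN^C$. Hence, for every fixed target risk in $(0,1/4)$, the minimax sample complexity is $2^{N\pm O(\log N)}$.*

The proof is in Appendix H. By Theorem 4.1, an EGNN that reads distances through the same $\tau$ needs $O(\log N)$ samples, with hyperparameters that do not depend on $\tau$.

## 5. Discussion

**Table 1.** Cost of reaching a fixed risk in $(0,1/4)$ under Assumptions 4.1–4.3. Network entries refer to ReLU networks of bounded depth.

| | With Equation (2) | Without Equation (2) |
|---|---|---|
| Width | $O(1)$ | $2^{\Omega(N)}$ |
| $\sum_W\log_2\kappa(W)$ | $O(\log N)$ | at least $N-O(\log N)$ |
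| Samples, rule (4) | $O(\log N)$ | $2^{\Omega(N)}$ |
| Samples, best algorithm, unknown $\tau$ | $O(\log N)$ | $2^{N\pm O(\log N)}$ |

**Impact of equivariance.** On our task the coordinate update adds no symmetry and no information. It changes which functions have small norms. Theorem 4.2 also gives a second meaning to the sum of log spectral norms in the bound of Karczewski et al. (2024): it limits how many digits of a distance the network can use.

**Gradient training.** Suppose all spectral norms start at $O(1)$ and each training step changes them by $O(1)$. After $n$ steps, $B=O(\log N+L\log(n+1))$. So at bounded depth, with any Lipschitz activation and any amount of data, a distance-only network needs $2^{\Omega(N)}$ steps to beat chance by a constant.

**Other graphs and distributions.** The exponential lower bound on the Lipschitz constant does not need independent bonds or a long edge.

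**Proposition 5.1** (Cross-links and rings). *(a) Let the chain have any law with bond lengths at most 2 and all $T_i\ne0$. Put $h=K\ln2-H(s\mid\mathbf x)$. Let the graph consist of the short edges and any $r$ further fixed edges. If a predictor is $\Lambda$-Lipschitz in these $r$ lengths for the maximum norm, with $\Lambda\ge1$, then its risk is at least*

$$\frac14-\frac{h+r\ln(3N^2\Lambda)}{2K}-\frac2N.$$

*(b) Condition Assumption 4.1 on $R\le2$, and join atoms at most three steps apart around the resulting ring. All edges then have length at most 6, and their lengths determine the geometry almost surely. Theorem 4.1 still holds, whereas a function of the edge lengths and $J$ with risk at most $1/8$ needs $\Lambda=2^{\Omega(N)}$.*

The proof is in Appendix I.

**Scope.** The separation comes from the ill-conditioning of the map from lengths to geometry. It survives if the model is given bond angles and unsigned torsions along the chain, since these are functions of $\mathbf x$. It disappears if the model is given signed torsions or four-hop distances. It therefore says nothing about complete graphs.

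Theorem 4.3(a) weakens with depth. We do not rule out very deep distance-only networks of polynomial size that read exact distances. Some uncertainty about $\tau$ is necessary in Theorem 4.4, since otherwise a learner could enumerate all sign vectors without using any data. Finally, Theorem 4.1 concerns minimizers of (4) and gives no guarantee for gradient descent.

## 6. Conclusion

We proved that the EGNN coordinate update can reduce sample complexity from exponential to logarithmic in the size of the graph. The task is a local property of a random polymer, and distance-only networks can represent it. The lower bound holds for spectrally regularized ReLU networks of bounded depth, and for all algorithms when the distance featurization is slightly uncertain. Generic completeness alone therefore does not imply that an invariant architecture learns as well as an equivariant one. It remains open to characterize the graph families on which the two are statistically comparable.

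## References

Aspnes, J., et al. A theory of network localization. *IEEE Transactions on Mobile Computing*, 2006.

Batzner, S., et al. E(3)-equivariant graph neural networks for data-efficient and accurate interatomic potentials. *Nature Communications*, 2022.

Dym, N., Amir, T., Dang, G. C., and Morris, C. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

Elesedy, B. and Zaidi, S. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

Flory, P. J. *Statistical Mechanics of Chain Molecules*. Interscience, 1969.

Garg, V., Jegelka, S., and Jaakkola, T. Generalization and representational limits of graph neural networks. *ICML*, 2020.

Hordan, S., Amir, T., Gortler, S. J., and Dym, N. Complete neural networks for complete Euclidean graphs. *AAAI*, 2024.

Impagliazzo, R. and Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 1996.

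Joshi, C. K., Bodnar, C., Mathis, S. V., Cohen, T., and Liò, P. On the expressive power of geometric graph neural networks. *ICML*, 2023.

Karczewski, R., Souza, A. H., and Garg, V. On the generalization of equivariant graph neural networks. *ICML*, 2024.

Lavor, C., Liberti, L., Maculan, N., and Mucherino, A. The discretizable molecular distance geometry problem. *Computational Optimization and Applications*, 2012.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

Li, Z., Wang, X., Kang, S., and Zhang, M. On the completeness of invariant geometric deep learning models. *ICLR*, 2025.

Liberti, L., Masson, B., Lee, J., Lavor, C., and Mucherino, A. On the number of realizations of certain Henneberg graphs arising in protein conformation. *Discrete Applied Mathematics*, 2014.

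Mei, S., Misiakiewicz, T., and Montanari, A. Learning with invariances in random features and kernel models. *COLT*, 2021.

Niles-Weed, J. and Zadik, I. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. *COLT*, 2021.

Pozdnyakov, S. N. and Ceriotti, M. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.

Satorras, V. G., Hoogeboom, E., and Welling, M. E(n) equivariant graph neural networks. *ICML*, 2021.

Saxe, J. B. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Allerton Conference*, 1979.

Schütt, K. T., et al. SchNet: A continuous-filter convolutional neural network for modeling quantum interactions. *NeurIPS*, 2017.

Sverdlov, Y. and Dym, N. On the expressive power of sparse geometric MPNNs. *ICLR*, 2025.

Tahmasebi, B. and Jegelka, S. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

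Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

## A. Notation

| Symbol | Meaning |
|---|---|
| $N$, $K=N-3$ | numbers of bonds and of hidden signs |
| $\mathbf x$, $R$ | short edge lengths, closing edge length |
| $T_i$, $s_i$ | triple product of three bonds, sign of $T_iT_{i+1}$ |
| $J$, $y$ | site and label |
| $R_A$ | closing length after reversing the signs in $A$ |
| $R_\delta$ | $R$ rounded down to a multiple of $\delta$ |
| $m$, $d$, $L$ | sample size, width, number of weight matrices |
| $H$, $I$ | entropy and mutual information, in nats |

We use two classical facts. First, if $u$ is uniform on the unit sphere of $\mathbb R^3$, then $\langle w,u\rangle$ is uniform on $[-\|w\|,\|w\|]$. Conditioning on $\|b\|\ge1$, a random bond $b$ therefore satisfies

$$\mathbb P\big(|c+\langle w,b\rangle|\le a\|w\|\big)\le a\qquad(c\in\mathbb R,\ w\ne0,\ a>0).\tag{5}$$

Second, ReLU networks with one hidden layer approximate every continuous function uniformly on compact sets (Leshno et al., 1993). They are hence dense in $L^2$ of any compactly supported probability measure.

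## B. Proof of Lemma 4.1

Let $\theta_i$ be the angle between $b_i$ and $b_{i+1}$. It has density $\frac12\sin\theta$ on $[0,\pi]$. Since $\|b_i\times b_{i+1}\|\ge\sin\theta_i$, Equation (5) gives

$$\mathbb P(|T_i|\le a)\le a\,\mathbb E[1/\sin\theta_i]=\pi a/2\le2a.$$

In particular, all $T_i$ are nonzero almost surely.

Six short edges determine $z_0,\dots,z_3$ up to isometry. The distances from $z_{i+4}$ to its three predecessors determine it up to reflection in their plane, and $s_i$ selects the side. This proves the first claim.

Let $S_i$ be the linear reflection in $\operatorname{span}(b_{i+1},b_{i+2})$. Let $F_i$ apply $S_i$ to the bonds $b_{i+3},\dots,b_{N-1}$. Thus $F_i$ fixes the atoms up to $z_{i+3}$ and acts as a reflection on the atoms from $z_{i+1}$ on. Every short edge lies within one of these two groups, so $\mathbf x$ is preserved. The sign of $T_j$ changes exactly when $j\ge i+1$, so $s_i$ is the only entry of $s$ that changes.

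Given $b_0,\dots,b_{i+2}$, the map $F_i$ applies a fixed orthogonal map to independent isotropic vectors. It therefore preserves the law of the chain. Hence $s$ is uniform given $\mathbf x$.

Given all bonds but one, $z_N-z_0$ has density at most $3/(28\pi)$ and norm at most $2N$. Its norm has density at most $4\pi(2N)^2\cdot3/(28\pi)\le2N^2$. ∎

## C. Proof of Lemma 4.2

Write $A=\{i_1<\dots<i_q\}$ and $j=i_q$. Apply $F_{i_q}$ first, then $F_{i_{q-1}}$, and so on. Each step leaves unchanged the bonds that define the remaining reflections. So every reflection used is an $S_i$ of the original chain, and it depends only on the middle bonds $b_1,\dots,b_{N-2}$.

The end-to-end vectors of the two chains are

$$b_0+p+b_{N-1}\quad\text{and}\quad b_0+p'+Qb_{N-1},\qquad Q=S_{i_1}\cdots S_{i_q},$$

where $p,p',Q$ are functions of the middle bonds. Therefore

$$\Delta:=\tfrac12|R^2-R_A^2|=|c+\langle w,b_{N-1}\rangle|,\qquad w=(\mathrm{Id}-Q^\top)b_0+p-Q^\top p',$$

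where $c$ does not depend on $b_{N-1}$. Put $\Theta=\|\mathrm{Id}-Q\|_2$. We establish three small-ball estimates.

**The bond $b_{j+2}$.** We have $\Theta=\|S_j-M\|_2$ for $M=S_{i_1}\cdots S_{i_{q-1}}$, which depends only on $b_1,\dots,b_{j+1}$. Given these bonds, the normal line of $S_j$ is uniform among the lines perpendicular to $b_{j+1}$. Two reflections whose normals make an angle $\gamma$ are at distance $2|\sin\gamma|$. So for $a\le1$, the normal lines with $\Theta\le a$ all lie within angle $\arcsin a$ of any one of them. This gives

$$\mathbb P(\Theta\le a)\le\tfrac2\pi\arcsin a\le a.$$

**The bond $b_0$.** Condition on the middle bonds, and choose a unit vector $e$ with $\|(\mathrm{Id}-Q)e\|=\Theta$. Then $\langle e,w\rangle$ equals $\langle(\mathrm{Id}-Q)e,b_0\rangle$ plus a constant. By (5),

$$\mathbb P\big(\|w\|\le a\Theta\mid b_1,\dots,b_{N-2}\big)\le a.$$

**The bond $b_{N-1}$.** By (5) again,

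$$\mathbb P\big(\Delta\le a\|w\|\mid b_0,\dots,b_{N-2}\big)\le a.$$

These estimates show in turn that $\Theta$, $\|w\|$ and $\Delta$ are positive almost surely. Thus $\mathbb P(R=R_A)=0$.

If $\mathbb P(\xi\le a)\le a$ for all $a>0$, then $\mathbb E\,\xi^{-\alpha}\le(1-\alpha)^{-1}$ for $0<\alpha<1$. Apply this conditionally to the factors of

$$\Delta=\Theta\cdot\frac{\|w\|}{\Theta}\cdot\frac{\Delta}{\|w\|},$$

from right to left, with $\alpha=1-1/N$. We obtain $\mathbb E\,\Delta^{-\alpha}\le N^3$.

Finally, $|R-R_A|\le\delta$ implies $\Delta\le2N\delta$. For $\delta\ge4^{-N}$, Markov's inequality bounds the probability of this event by $N^3(2N\delta)^{1-1/N}\le8N^4\delta$. ∎

## D. Proofs of Lemmas 4.3 and 4.4

**Lemma 4.3.** Let $U$ be a set of at most $k$ indices. Given $(\mathbf x,s_U)$, an independent copy of $s$ is obtained by reversing a uniformly random subset $A$ of the other indices. This subset is empty with probability at most $2^{k-K}=\delta$. By Lemma 4.2,

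$$\mathbb E\sum_{r\in\delta\mathbb Z}\mathbb P(R_\delta=r\mid\mathbf x,s_U)^2\le\delta+8N^4\delta\le9N^4\delta.\tag{6}$$

Entropy is at least the negative logarithm of the collision probability. With Jensen's inequality, (6) gives $H(R_\delta\mid\mathbf x,s_U)\ge-\ln(9N^4\delta)$. On the other hand, $R_\delta$ takes at most $3N/\delta$ values. Hence

$$I(s_U;R_\delta\mid\mathbf x)\le\ln(27N^5)\le6\ln N.$$

The signs are independent given $\mathbf x$. Together with the chain rule, this yields

$$\sum_{i\in U}I(s_i;R_\delta,\tilde R\mid\mathbf x)\le I(s_U;R_\delta,\tilde R\mid\mathbf x)\le6\ln N+I_0.$$

Let $\beta_i=\mathbb E[s_i\mid\mathbf x,R_\delta,\tilde R]$. By Pinsker's inequality, $\mathbb E\beta_i^2\le2I(s_i;R_\delta,\tilde R\mid\mathbf x)$. Partition the indices into $\lceil K/k\rceil\le2K/k$ sets of size at most $k$. Then

$$\frac1K\sum_i\mathbb E\beta_i^2\le\frac{4(6\ln N+I_0)}k.$$

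The risk is at least the expected conditional variance of $y$, which is $\frac14(1-\mathbb E\beta_J^2)$. ∎

**Lemma 4.4.** The claim is trivial for $t\le60\ln N$. Otherwise put $k=\lfloor t/2\rfloor$, so that $0.49t\le k\le K$. Let $\delta=2^{k-K}$ and $V=2^{N-t}$.

Fix $\mathbf x$ and $J$. For $r\in\delta\mathbb Z\cap[0,2N]$, let $o_r$ be the oscillation of $f$ on $[r,r+\delta)\cap[0,2N]$, and let $p_r=\mathbb P(R_\delta=r\mid\mathbf x)$. Since $o_r\le1$, we have $\sum o_r^2\le\sum o_r\le V$. Cauchy–Schwarz and (6) with $U=\emptyset$ give

$$\mathbb E\,|f(\mathbf x,J,R)-f(\mathbf x,J,R_\delta)|\le\mathbb E\sum_rp_ro_r\le3N^2\sqrt{V\delta}\le9N^22^{-t/4}.$$

Squared loss is 2-Lipschitz on $[0,1]$. Lemma 4.3 with $I_0=0$ therefore gives

$$\mathrm{Risk}(f)\ge\frac14-\frac{6\ln N}{0.49t}-18N^22^{-t/4}.$$

Since $60\ln N<t\le N$, the last term is at most $1/N\le(\ln N)/t$. ∎

## E. Proof of Lemma 4.5

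Let $\mathcal G$ consist of the chains such that

1. $|T_i|\ge N^{-2}$ for all $i$;
2. $|R-R_A|>2^{-N}N^{-5}$ for all nonempty $A$.

The first condition fails with probability at most $2/N$, by Lemma 4.1. The second fails with probability at most $2^K\cdot8N^4\cdot2^{-N}N^{-5}=1/N$, by Lemma 4.2. The first condition depends only on $\mathbf x$.

We claim that if $\mathbf x$ and $\mathbf x'$ both satisfy condition 1, then for every $s$,

$$|R(\mathbf x,s)-R(\mathbf x',s)|\le N^{O(1)}\|\mathbf x-\mathbf x'\|_\infty.\tag{7}$$

Describe a chain by its bond lengths, its angles $\theta_i$ and its torsions $\omega_i\in(-\pi,\pi)$. These satisfy

$$\cos\omega_i=\frac{\cos\theta_i\cos\theta_{i+1}-\cos\angle(b_i,b_{i+2})}{\sin\theta_i\sin\theta_{i+1}},\qquad T_i=\|b_i\|\|b_{i+1}\|\|b_{i+2}\|\sin\theta_i\sin\theta_{i+1}\sin\omega_i.$$

By condition 1, all these sines have absolute value at least $N^{-2}/8$. The inner products $\langle b_i,b_j\rangle$ with $|i-j|\le2$ are fixed linear combinations of squared short edge lengths. It follows that the bond lengths, the $\theta_i$ and the $|\omega_i|$ of the two chains differ by at most $N^{O(1)}\|\mathbf x-\mathbf x'\|_\infty$.

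The two chains share $s$. After mirroring one of them if necessary, their torsions have the same signs. Now change one internal coordinate at a time. A change of size $a$ translates the tail of the chain by $a$, or rotates it by $a$ about an axis through an atom. Either way, $z_N$ moves by at most $2Na$. There are fewer than $3N$ coordinates, which proves (7).

Suppose that $(\mathbf x,s)$ and $(\mathbf x',s')$ are in $\mathcal G$ and have all edge lengths within $\delta_0$. Then

$$|R(\mathbf x,s)-R(\mathbf x,s')|\le\delta_0+|R(\mathbf x',s')-R(\mathbf x,s')|\le N^{O(1)}\delta_0.$$

For large enough $C_0$, condition 2 forces $s=s'$. ∎

## F. Proof of Theorem 4.1

Constants in this section depend only on $\eta,\varepsilon,\psi$. We first construct an accurate network for ReLU.

**Gates.** Let $M=3N$. For $0\le r\le M$ and an integer $j$,

$$\psi(r+Mj)-\psi(Mj)-\psi(r+M(j-1))+\psi(M(j-1))=r\,\mathbf 1[j=0].\tag{8}$$

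For integers $a,b\in[-N,N]$, the choice $j=(c_u-a)+3N(c_v-b)$ selects the edge with $(c_u,c_v)=(a,b)$. The weights needed are $O(N^2)$. Linear maps are also realized exactly, using $r=\psi(r)-\psi(-r)$.

**Construction.** Assume first that there is no noise and $\tau$ is the identity. Name the atoms $J,\dots,J+4$ by their attributes $0,\dots,4$, and write $r_{ab}$ for their distances. The nine pairs other than $(0,4)$ are edges.

In the first layer, the message has eleven coordinates:

- for each of the nine pairs $a<b$, the edge length times $\mathbf 1[(c_u,c_v)=(a,b)]$;
- the indicator $\mathbf 1[c_v=3]$;
- the indicator $\mathbf 1[(c_u,c_v)=(4,3)]$.

Let $\phi_z^0$ return the negative of the last coordinate. Only atom 3 moves. If $D\le6$ is its degree, its new position is

$$(1-\nu)z_{J+3}+\nu z_{J+4},\qquad\nu=\frac1{D(r_{34}+\varepsilon)}.$$

Let $\phi_h^0$ store $c_v$ and the first ten aggregated coordinates. In the second layer, a gate selects the new length $r'$ of the edge $(0,3)$, and $\phi_h^1$ outputs it together with the ten stored numbers. After multiplication by $N+1$, the mean readout consists of the nine lengths, $D$ and $r'$.

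Expanding the squared norm gives

$$r'^2=(1-\nu)r_{03}^2+\nu r_{04}^2-\nu(1-\nu)r_{34}^2,$$

which can be solved for $r_{04}^2$. Moreover,

$$T_JT_{J+1}=\det\big(\langle b_{J+i},b_{J+1+j}\rangle\big)_{i,j=0}^2$$

is a polynomial in the ten squared distances. So $T_JT_{J+1}$ is a function $\Phi$ of the eleven pooled numbers. This function does not depend on $N$. It is smooth on the box where $r_{34}\in[\frac12,3]$, $D\in[1,6]$ and the other entries lie in $[0,8]$.

Put $\rho=(\eta/24)^2$. On this box, approximate the clipping of $\frac12+\Phi/\rho$ to $[0,1]$ within $\sqrt\eta/2$, by a one-hidden-layer network that does not depend on $N$. Use it as $\phi_{\rm out}$, absorbing the factor $N+1$ into its first matrix.

Now allow noise and any $\tau\in\mathcal T_N$. The computed value of $\Phi$ differs from the noiseless $T_JT_{J+1}$ by $O(\rho_0+2^{-N/2})$. This is at most $\rho/2$ when $\rho_0$ is small and $N$ is large. The loss is then at most $\eta/4$ whenever $|T_JT_{J+1}|\ge\rho$. By Lemma 4.1,

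$$\mathbb P(|T_JT_{J+1}|<\rho)\le4\sqrt\rho=\eta/6.\tag{9}$$

So the risk is at most $5\eta/12$.

**Other activations.** The network is a composition of a bounded number of operations: affine maps, activations, sums over at most six neighbors, means, norms, $\tau$, products, and $z\mapsto z/(\|z\|+\varepsilon)$. When inputs and parameters are $N^{O(1)}$, each operation has size and Lipschitz constant $N^{O(1)}$, jointly in its inputs and parameters. This is the mechanism behind Lemma 4.4 of Karczewski et al. (2024).

For general $\psi$, replace each $\mathrm{ReLU}(r)$ by $\psi(N^{C'}r)/N^{C'}$. Each unit changes by $O(N^{-C'})$, so for a large constant $C'$ the output changes by at most $\eta/24$. In all cases we obtain $g^*$ with $\mathrm{Risk}(g^*)\le\eta/2$ and $\mathrm{Reg}(g^*)\le C_1\ln N$.

**Learning.** Take $\lambda=\eta/(4C_1\ln N)$. Comparing a minimizer $\hat g$ with $g^*$ gives $\lambda\,\mathrm{Reg}(\hat g)\le1+\eta/4$. Thus the parameters of both networks are bounded by $N^{C_2}$.

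On this parameter set the loss is $N^{O(1)}$-Lipschitz in the parameters, and their number is constant. The loss class therefore has a uniform $\eta/32$-cover of size $N^{O(1)}$. By Hoeffding's inequality and a union bound, $m\ge C\ln N$ samples put all empirical risks within $\eta/8$ of the true risks, with probability at least $1-1/N$. On that event,

$$\mathrm{Risk}(\hat g)\le\mathrm{Risk}(g^*)+\lambda\,\mathrm{Reg}(g^*)+\eta/4\le\eta.\qquad∎$$

## G. Proofs of Theorems 4.2 and 4.3

**Theorem 4.2(a).** Use a gate (8) for every pair $(a,b)\in[-N,N]^2$, and let $\phi_h$ copy the aggregated message. The pooled vector is bounded, and almost surely it determines $J$ and all edge lengths. By Lemma 4.2, $s$ is almost surely the only sign vector with $R(\mathbf x,s)=R$. So $y$ is almost surely a measurable function of the pooled vector. The MLP $\phi_{\rm out}$ can approximate this function in $L^2$.

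**Theorem 4.2(b).** By Lemma 4.4, it suffices to show that the clipped output has total variation at most $2^B$ in $R$. A $\Lambda$-Lipschitz function on $[0,2N]$ has variation at most $2N\Lambda$, which proves the last assertion.

For an MLP $\phi$, let $\Lambda_\phi\ge1$ be the product of $K_\psi\kappa(W)$ over its matrices. Change $R$ by $a>0$, and let $e_\ell$ be the largest resulting change of an embedding at layer $\ell$. Then $e_0=0$. Since degrees are at most six,

$$e_{\ell+1}\le\Lambda_{\phi_h^\ell}\big(e_\ell+6\Lambda_{\phi_\mu^\ell}(2e_\ell+a)\big)\le19\,\Lambda_{\phi_h^\ell}\Lambda_{\phi_\mu^\ell}\max\{e_\ell,a\}.$$

Each layer contains at least two matrices and $19<5^2$. So the network is $\prod_W(5K_\psi\kappa(W))$-Lipschitz in $R$.

For ReLU, fix $\mathbf x$ and $J$. The computation has at most $L$ stages of activations. Each stage has at most $6Nd$ units, counted over all directed edges or all nodes. On an interval of $R$ where the inputs to a stage are affine, each unit creates at most one breakpoint. So the output has at most $(7Nd)^L$ affine pieces. The clipped output varies by at most one on each piece.

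**Theorem 4.2(c).** Let $\mathcal G_J^-$ be the set of edge length vectors of chains in $\mathcal G$ with $s_J=-1$. By Lemma 4.5, the function

$$\min\big\{1,\ \operatorname{dist}_\infty\big((\mathbf x,R),\mathcal G_J^-\big)/\delta_0\big\}$$

equals $y$ on $\mathcal G$. It is $\delta_0^{-1}$-Lipschitz. ∎

**Theorem 4.3.** By Lemma 4.1 and a union bound, with probability at least $1-1/N$ the sampled values of $R$ are pairwise at least $1/(2m^2N^3)$ apart. This event does not depend on the architecture or on $\lambda$. Assume that it holds.

Suppose $d\ge m$. We build a network that fits the sample. On an edge of length $r$, the first layer of $\phi_\mu^0$ computes the single unit

$$\psi\left(\frac{r+2N(c_u-c_v-N)}{3N^2}\right).$$

Its weight matrix has norm at most one. The unit equals $R/(3N^2)$ on the edge from $N$ to $0$, and vanishes on all other edges. Pass this nonnegative value to the readout through matrices with a single nonzero entry, equal to one. So far the penalty is zero.

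The pooled value is $\zeta=R/(3N^2(N+1))\in[0,1]$. Its sampled values $\zeta_1<\dots<\zeta_m$ are at least $1/(12m^2N^6)$ apart. The piecewise linear interpolant of the labels is

$$y_1+\sum_{j<m}a_j\psi(\zeta-\zeta_j),\qquad|a_j|\le24m^2N^6.$$

Realize it with the first two matrices of $\phi_{\rm out}$, and let any further matrices copy the value. The two norms are at most $\sqrt{2m}$ and $24m^{5/2}N^6$. This network has zero training loss and penalty at most $\ln(m^3N^8)$.

All weights $w_W$ are at least one. So for every $\lambda>0$, every minimizer satisfies $\prod_W\kappa(W)\le m^3N^8$. Theorem 4.2(b) applies with

$$B\le\log_2\big(2\cdot5^Lm^3N^9\big).\tag{10}$$

Under the hypotheses of (b), this is at most $0.9N$ for large $N$, which proves (b).

For (a), note that $L\ge6$. If $d\ge m$, then (10) gives $B\le L\log_2(7N^2m)$. If $d<m$, the same bound holds for $B=L\log_2(7Nd)$. In both cases $B\le N/2$. ∎

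## H. Proof of Theorem 4.4

**Lower bound.** Put $t=N-\log_2m$. The claim is trivial for $t\le100\ln N$. Otherwise let $k=\lfloor t/2\rfloor\ge0.49t$ and $\delta=2^{k-K}$. Call the intervals $[j\delta,(j+1)\delta)$ *cells*. Draw independent variables $\xi_j$, uniform on $[-1,1]$, and set

$$\tau(r)=r+\tfrac12\,\xi_{\lfloor r/\delta\rfloor}\operatorname{dist}(r,\delta\mathbb Z).$$

This map is continuous, preserves cells and has slopes in $[\frac12,\frac32]$. It moves points by at most $\delta/4\le2^{1-N/2}$. Hence $\tau\in\mathcal T_N$, and it suffices to bound the risk averaged over $\tau$.

Let $\mathcal E$ be the event that the closing length $R$ of the test chain shares its cell with a training edge length or a short edge length of the test chain. Each such length is a function of the training chains and all but one of the test bonds. By Lemma 4.1, it shares the cell of $R$ with probability at most $2N^2\delta$. Each graph has fewer than $3N$ edges, so

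$$\mathbb P(\mathcal E)\le6N^3(m+1)\delta\le96N^32^{-t/2}\le(\ln N)/t.$$

Consider a second experiment in which the test value $\tau(R)$ is replaced by

$$\tilde R=R+\tfrac12\,\tilde\xi\operatorname{dist}(R,\delta\mathbb Z),$$

with a fresh uniform $\tilde\xi\in[-1,1]$. Given all chains and sites, outside $\mathcal E$ the learner's observations have the same law in both experiments. The two expected losses therefore differ by at most $\mathbb P(\mathcal E)$.

In the second experiment, $\tau$, the training data and the learner's randomness are independent of the test chain, $J$ and $\tilde\xi$. After conditioning on them, the prediction is a function of $(\mathbf x,J,\tilde R)$. So Lemma 4.3 applies, and it remains to bound $I_0$.

Put $\sigma=\operatorname{dist}(R,\delta\mathbb Z)/\delta$. Given $(\mathbf x,R_\delta)$, the variable $\tilde R$ lies in a known interval of length $\delta$. Given $(\mathbf x,s)$, it is uniform on an interval of length $\sigma\delta$. Comparing differential entropies gives $I_0\le\mathbb E\ln(1/\sigma)$.

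The set of $r\in[0,2N]$ within $a\delta$ of $\delta\mathbb Z$ has length at most $4Na$. By Lemma 4.1, $\mathbb P(\sigma\le a)\le8N^3a$. Integrating this tail gives $I_0\le\ln(8N^3)+1\le4\ln N$. Altogether,

$$\mathcal M(m)\ge\frac14-\frac{10\ln N}{0.49t}-\frac{\ln N}t\ge\frac14-\frac{25\ln N}t.$$

**Upper bound.** On $[0,2N]$, the maps in $\mathcal T_N$ are 2-Lipschitz and are bounded by one at the origin. They therefore have a uniform $\delta_0/8$-cover of size $\exp(O(N/\delta_0))$.

For each center $\tau_0$, define a classifier as follows. It predicts 1 if the observed length vector is within $\delta_0/8$, in maximum norm, of

$$\{(\tau_0(\mathbf x'),\tau_0(R')):\ (\mathbf x',R')\text{ comes from a chain in }\mathcal G\text{ with }s_J=+1\}.$$

Otherwise it predicts 0.

Take a center within $\delta_0/8$ of the true $\tau$. Its classifier is correct on chains in $\mathcal G$ with $s_J=+1$. Suppose it erred on a chain in $\mathcal G$ with $s_J=-1$. Then two chains in $\mathcal G$ with different $s_J$ would have featurized lengths within $\delta_0/2$. Their true lengths would be within $\delta_0$, contradicting Lemma 4.5.

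So this finite class contains a classifier of risk at most $3/N$. Empirical risk minimization over the class has expected excess risk $O\big(\sqrt{N/(\delta_0m)}\big)$. This is $O(1/N)$ once $m\ge N^3/\delta_0=2^NN^{C_0+3}$. ∎

## I. Proof of Proposition 5.1

**(a)** Round the $r$ extra lengths down to multiples of $1/(N\Lambda)$, and call the result $X$. The prediction changes by at most $1/N$, and $X$ takes at most $(3N^2\Lambda)^r$ values. Let $\beta_i=\mathbb E[s_i\mid\mathbf x,X]$. Pinsker's inequality and subadditivity of entropy give

$$\frac12\sum_i\mathbb E\beta_i^2\le\sum_i\big(\ln2-H(s_i\mid\mathbf x,X)\big)\le K\ln2-H(s\mid\mathbf x,X)\le h+r\ln(3N^2\Lambda).$$

The rounded predictor has risk at least $\frac14(1-\mathbb E\beta_J^2)$. Rounding changes the risk by at most $2/N$.

**(b)** The bonds have a bounded density and mean zero. By the local central limit theorem, $\mathbb P(R\le2)\ge cN^{-3/2}$ for an absolute $c>0$. So the ring law has relative entropy $O(\log N)$ with respect to the law of Assumption 4.1. Under the latter, $s$ is uniform given $\mathbf x$. The chain rule for relative entropy then gives $h=O(\log N)$. The ring graph has $r=6$ extra edges, so (a) yields $\Lambda=2^{\Omega(N)}$.

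The ring graph contains the closing edge, and the ring law is absolutely continuous with respect to the original law. By Lemma 4.2, the lengths determine the geometry almost surely.

The proof of Theorem 4.1 used the law of the chain only through the bond length bounds and (9). Under the original law, the events $\{|T_iT_{i+1}|<\rho\}$ are independent within each residue class of $i$ modulo 4. By Hoeffding's inequality, the fraction of them that occur exceeds $4\sqrt\rho+N^{-1/4}$ with probability $e^{-\Omega(\sqrt N)}$. This probability remains negligible after conditioning on $R\le2$. Thus (9) holds for the ring up to an additive $o(1)$, which is absorbed by decreasing $\rho$. The rest of Appendix F applies unchanged. ∎
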